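\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{The approximation threshold of minimum $\cF_1$ norm interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks regularized by the $\cF_1$ norm adapt to low-dimensional structure that kernel methods miss. Minimizing this norm to high accuracy is known to be $\NP$-hard. Learning needs much less: an interpolant whose norm is too large by a factor $n^{0.49}$ still generalizes from polynomially many samples.

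We determine the best approximation ratio achievable in polynomial time, assuming $\NP\not\subseteq\BPP$. For $n$ points in the unit ball of $\R^d$ at mutual distance at least $\Delta$, it is $\min\{n,\sqrt{n/\Delta}\}$, up to a polynomial in $d$ and an arbitrarily small power of $n$. The previous $\NP$-hardness factor for ReLU networks was about $1.006$. The optimal ratio is attained by an algorithm that chooses its features without looking at the labels, and the lower bound holds for noiseless ridge functions. We also prove that the $\cF_1$ ball is $\NP$-hard to learn, even weakly, by two-layer networks of any width and any polynomially larger norm. The reductions are elementary and do not use the PCP theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: Convex neural networks and the price of adaptivity}

Let the covariates lie in the unit ball of $\R^d$, and consider the ReLU features
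\[
\phi(x;w,b)=(\ip wx-b)_+,\qquad (w,b)\in\cV:=\{\|w\|_2\le1,\ |b|\le1\}.
\]
The norm $\|f\|_{\cF_1}$ is the least total variation of a signed measure $\tau$ on $\cV$ such that $f=\int\phi(\,\cdot\,;w,b)\,\tau(\de w,\de b)$ on the unit ball. Given data $(x_i,y_i)_{i\le n}$, we study
\begin{equation}\label{eq:opt}
\OPT:=\min\big\{\|f\|_{\cF_1}:\ f(x_i)=y_i\ \text{ for all } i\le n\big\}.
\end{equation}
This is the `convex neural network' of \cite{BLR06,Bac17}. Up to the normalization of the bias, it is also the problem of fitting the data by a two-layer network of unlimited width with the least weight decay penalty.

The statistical appeal of \eqref{eq:opt} is that ridge functions $g(\ip wx)$ have small $\cF_1$ norm, and that an interpolant of norm $R$ generalizes once $n$ is large compared to $R^2$ \cite{Bac17}. Its computational status was studied by Celentano, Misiakiewicz and Montanari \cite{CMM21}. They showed that the analogous $\cF_p$ problem can be solved with polynomially many random features for each fixed $p>1$. For $p=1$ they proved $\NP$-hardness at accuracy $n^{-C}$.

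This leaves a wide gap between what is known to be $\NP$-hard and what learning requires. Suppose the labels come from a function of norm $R$, and an algorithm returns an interpolant of norm $\mathrm{poly}(d)\,n^{1/2-\eps}\,\OPT$. Then its output generalizes from $\mathrm{poly}(d,R)$ samples. Even such a crude algorithm would break the curse of dimensionality.

\subsection{The approximation threshold}

Call the data \emph{$\Delta$-separated} if $\|x_i-x_j\|_2\ge\Delta$ for $i\ne j$, where $\Delta\le1$. We show that the optimal polynomial-time approximation ratio for \eqref{eq:opt} is
\begin{equation}\label{eq:rho}
\rho(n,\Delta):=\min\big\{n,\ \sqrt{n/\Delta}\,\big\},
\end{equation}
up to factors $\mathrm{poly}(d)\,n^\delta$ with $\delta>0$ arbitrary. The ratio is thus $\sqrt n$ for Boolean covariates and $n$ for arbitrary covariates. It is achieved by projecting the data on a constant number of random directions. For Boolean covariates it is also achieved by kernel interpolation. In the worst case, therefore, no efficient method of learning features improves on the exponent obtained from features that ignore the labels.

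The exponent $1/2$ is exactly the one at which the generalization bound becomes vacuous. Accordingly, we obtain $\NP$-hardness of learning ridge functions of norm $R$ by networks of norm $(dR)^C$, for every constant $C$.

\subsection{Pseudorandom data and their Fourier properties}

From a Boolean formula we build a random vector $G\in\Z_q^m$ with the following dichotomy. If the formula is satisfiable, then some linear form in $G$ with $0/1$ coefficients always lies very close to a small set. If it is not, then all nontrivial Fourier coefficients of $G$ are small. Write $K$ for the size of the set. Both the precision in the first case and the Fourier bound in the second can be made smaller than any fixed power of $1/K$.

We hide a label in a shift of $G$, and split the result into two additive shares. In the satisfiable case a ridge function reads the label. In the unsatisfiable case no halfspace can tell the data from uniform points with random labels.

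Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:main} states the threshold theorem, Section~\ref{sec:learning} treats learning, and Section~\ref{sec:examples} gives applications. Section~\ref{sec:proof} derives the lower bound from three lemmas. The appendices prove these lemmas and the remaining theorems.

\section{Related work}\label{sec:related}

The hardness result of \cite{CMM21} concerns the truncated ReLU and starts from the hardness of learning halfspaces with noise \cite{GR09}. For the ReLU, Wang and Pilanci \cite{WP23} reduce from Max-Cut and rule out approximation within $\sqrt{84/83}$, for the max-margin and regularized versions of \eqref{eq:opt}. This is the largest $\NP$-hardness factor we know of. They also give algorithms for structured data. For networks of prescribed width, $\NP$-hardness goes back to \cite{BR92}; see \cite{GKMR21} for ReLUs. Khot and Saket \cite{KS11} allow the learner any constant number of halfspaces. These results do not address networks of unlimited width.

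Under cryptographic assumptions, two-layer networks are hard to learn by any kind of predictor \cite{KS09,DV21,LZZ24}. By the argument in the introduction, such results give conditional evidence for the exponent $1/2$. We assume only $\NP\not\subseteq\BPP$, and we obtain the larger exponents in \eqref{eq:rho} as well. There are known obstacles to proving $\NP$-hardness of learning with no restriction on the predictor \cite{ABX08}.

Several ingredients of our proofs are borrowed. Rank gaps for moment matrices appear in \cite{KS14,GRT26}. Lemma~\ref{lem:rank} is a version over $\R$, proved by the flat extension argument of \cite{CF96}, and we claim no novelty for it. Hiding a bit from all linear tests unless a formula is satisfiable is the idea behind witness encryption in generic groups \cite{BIOW20}. The closest construction is that of Hair and Sahai \cite{HS26}, who obtain security from a rank gap and decrypt by searching a short interval. Our Lemma~\ref{lem:G} superposes bilinear tests modulo many primes, so that decoding is by a ridge function of small norm and works at any polynomial resolution. The exponent $1$ for unseparated data is analogous to the hardness of satisfying many linear equations over $\mathbb Q$ \cite{FR06}. Theorem~\ref{thm:lattice} uses Gaussian Fourier analysis on lattices in the manner of \cite{AR05}.

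The upper bound combines projection to constant dimension \cite{Mat90}, a Whitney-type extension over nested nets (counted as in \cite{HM06}), and the Radon transform description of $\cF_1$ \cite{OWSS20}. Solvability in fixed dimension is known \cite{Bac17,PE20}.

\section{Approximability of the $\cF_1$ problem}\label{sec:main}

\subsection{Setting}

Data are rational and written in binary. A \emph{network of cost $R$} is a finite sum $\sum_ja_j\phi(\,\cdot\,;w_j,b_j)$ with $(w_j,b_j)\in\cV$ and $\sum_j|a_j|\le R$. It is a \emph{ridge network} if all the $w_j$ are parallel. By homogeneity, a neuron with arbitrary $(w,b)$ has cost $\max\{\|w\|_2,|b|\}$.

Each feature is $1$-Lipschitz and bounded by $2$. Hence
\begin{equation}\label{eq:lip}
\OPT\ \ge\ \Lip:=\max\Big\{\max_i\frac{|y_i|}2,\ \max_{i\ne j}\frac{|y_i-y_j|}{\|x_i-x_j\|_2}\Big\}.
\end{equation}

A \emph{formula} $\Phi$ is a system of equations $\xi_{i_1}+\xi_{i_2}+\xi_{i_3}=1$ in unknowns $\xi\in\{0,1\}^\nu$. Deciding satisfiability is $\NP$-complete \cite{Sch78}. We always assume that $\nu$ is large compared to the fixed constants in a statement.

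\subsection{General theorem}

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\alpha\in(0,1]$ and $\delta>0$. There is a randomized polynomial-time algorithm that maps a formula $\Phi$ to $n$ data points in dimension $d\le n^\delta$. With probability at least $0.9$, the data are $n^{-\alpha}$-separated and the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, a ridge network of cost $n^\delta$ interpolates the data.
\item[(b)] If $\Phi$ is unsatisfiable, every $f$ with $\sum_i|f(x_i)-y_i|\le\frac12\sum_i|y_i|$ satisfies
\[
\|f\|_{\cF_1}\ge n^{(1+\alpha)/2-\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching algorithm]\label{thm:alg}
For each $\delta>0$ there is a constant $C$ such that all $\Delta$-separated data satisfy
\begin{equation}\label{eq:upper}
\Lip\ \le\ \OPT\ \le\ C\,d^{3/4}\,n^\delta\,\rho(n,\Delta)\,\Lip .
\end{equation}
A randomized polynomial-time algorithm finds an interpolating network whose cost is the right-hand side. It selects the neurons from a polynomial-size list that does not depend on the labels.
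\end{theorem}

\begin{corollary}
Assume $\NP\not\subseteq\BPP$ and fix $\alpha>0$. Consider the exponents $\kappa$ such that $\OPT$ can be approximated within $\mathrm{poly}(d)\,n^\kappa$ on $n^{-\alpha}$-separated data in randomized polynomial time. Their infimum is $\min\{1,(1+\alpha)/2\}$. Without a separation assumption, the infimum is $1$.
\end{corollary}

Indeed, a fixed polynomial in $d$ is absorbed by taking $\delta$ small in Theorem~\ref{thm:hard}, and the instances for $\alpha=1$ serve for every larger $\alpha$.

\begin{remark}
By \eqref{eq:upper}, the Lipschitz constant of the data already estimates $\OPT$ with the optimal exponent. This is a worst-case statement. It does not preclude better algorithms for particular covariate distributions or link functions.
\end{remark}

\section{$\NP$-hardness of learning with polynomially larger $\cF_1$ norm}\label{sec:learning}

At the endpoint $\alpha=0$ we can take Boolean covariates and labels, and prove a stronger conclusion. Let $\mathcal C_d=\{\pm d^{-1/2}\}^d$, with $d$ a perfect square. Distinct points of $\mathcal C_d$ are $2/\sqrt d$-separated.

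\begin{theorem}\label{thm:cube}
Fix $\delta>0$. There is a randomized polynomial-time algorithm that maps a formula $\Phi$ to integers $n\le\mathrm{poly}(\nu)$ and $d\le n^\delta$, and to a polynomial-time sampler for a pair $(x,y)\in\mathcal C_d\times\{\pm1\}$, with the following properties.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, then with probability at least $0.9$ some ridge network $f$ of cost $n^\delta$ satisfies $y=f(x)$ almost surely.
\item[(b)] If $\Phi$ is unsatisfiable, then $|\E[y\one_H(x)]|\le1/n$ for all affine halfspaces $H$. Moreover, with probability at least $0.9$, $n$ independent samples satisfy
\[
\sup_H\Big|\frac1n\sum_{i\le n}y_i\one_H(x_i)\Big|\le n^{-1/2+\delta}.
\]
\end{enumerate}
In both cases the $n$ sampled covariates are distinct with probability $1-o(1)$.
\end{theorem}

Since $\phi(x;w,b)=\int_0^2\one\{\ip wx-b>u\}\,\de u$, case (b) gives, for all $f$,
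\begin{equation}\label{eq:corr}
|\E[yf(x)]|\le\frac2n\|f\|_{\cF_1},\qquad
\Big|\frac1n\sum_{i\le n}y_if(x_i)\Big|\le2n^{-1/2+\delta}\|f\|_{\cF_1}.
\end{equation}
Together with Theorem~\ref{thm:alg}, this shows that the threshold exponent on $\mathcal C_d$ is $1/2$. The same lower bound applies to the max-margin problem, whose constraints are $y_if(x_i)\ge1$.

\begin{corollary}\label{cor:learn}
Assume $\NP\not\subseteq\BPP$ and fix $C\ge1$. No algorithm running in time $\mathrm{poly}(d,R)$ has the following guarantee. Given samples from any distribution on $\mathcal C_d\times\{\pm1\}$ whose labels are computed by a ridge network of cost $R$, it outputs with probability at least $2/3$ a network $\hat f$ of cost $(dR)^C$ such that
\[
\E\big[(y-\hat f(x))^2\big]\le1-(dR)^{-C}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cube} with $\delta=1/(8C)$ and $R=n^\delta$, so that $K:=(dR)^C\le n^{1/4}$. Run the learner, and reject if it exceeds its time or cost bound. If $\Phi$ is satisfiable, then with probability at least $0.6$ its output has $\E[y\hat f]\ge1/(2K)$. If not, \eqref{eq:corr} gives $\E[y\hat f]\le2K/n\le1/(4K)$ for every network of cost $K$. As $|\hat f|\le2K$, a further $O(K^4)$ samples distinguish the two cases.
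\end{proof}

\begin{remark}
Changing the activation does not help the learner. Let $\sigma$ be bounded with bounded variation. By summation by parts, the correlation of $y$ with $\sigma(\ip wx-b)$ is at most a constant times its largest correlation with a halfspace, for all $(w,b)\in\R^{d+1}$. So Corollary~\ref{cor:learn} covers threshold, sigmoid and truncated ReLU networks with unconstrained first layer, where cost means the $\ell_1$ norm of the output weights.
\end{remark}

The polynomial gap in Corollary~\ref{cor:learn} can be made exponential in a power of $d$ by starting from a lattice problem. In $\mathsf{GapSVP}_\gamma$ one is given a rational basis of a lattice of rank $m$. The task is to decide whether its shortest nonzero vector has length $\lambda_1\le1$ or $\lambda_1>\gamma$.

\begin{theorem}\label{thm:lattice}
There is a randomized polynomial-time algorithm that maps a lattice of rank $m$ and a rational $\varsigma\in(0,1]$ to a sampler on $\mathcal C_d\times\{\pm1\}$, with $d=O(m^2\log m)$, such that the following hold.
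\begin{enumerate}
\item[(a)] If $\lambda_1\le1$, then with probability at least $1/2$ some ridge network $f$ of cost $O(d^2)$ satisfies $\P(f(x)\ne y)\le2e^{-1/(512\varsigma^2)}+2^{-m}$.
\item[(b)] If $\lambda_1>\gamma$, then $|\E[yf(x)]|\le2\big(d\,e^{-2\pi^2\varsigma^2\gamma^2}+2^{-m}\big)\|f\|_{\cF_1}$ for all $f$.
\end{enumerate}
\end{theorem}

According to the recent preprint \cite{SVP27}, $\mathsf{GapSVP}_\gamma$ is $\NP$-hard for $\gamma=m^{1/2-\eps}$. Granting this and taking $\varsigma=m^{-\eps}$, it is $\NP$-hard to distinguish labels predicted almost perfectly at norm $O(d^2)$ from labels for which constant correlation requires norm $\exp(d^{1/2-O(\eps)})$. Nothing else in this paper depends on \cite{SVP27}, and we do not claim that this last exponent is optimal.

\section{Examples}\label{sec:examples}

\subsection{Training with weight decay}

Consider networks $f=\sum_ja_j(\ip{w_j}x-b_j)_+$ of unlimited width, and the objective
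\[
\mathcal R=\frac1n\sum_{i\le n}(y_i-f(x_i))^2+\frac\beta2\sum_j\big(a_j^2+\|w_j\|_2^2+b_j^2\big).
\]
Take the data of Theorem~\ref{thm:cube} and $\beta=4n^{-1/2+\delta}$. The penalty is at least $\beta\|f\|_{\cF_1}$. In case (b), \eqref{eq:corr} therefore gives $\mathcal R\ge1$ for every network. In case (a), balancing the two layers gives $\mathcal R\le\sqrt2\,\beta n^\delta$.

Hence it is $\NP$-hard, under randomized reductions, to distinguish $\min\mathcal R\le6n^{-1/2+2\delta}$ from the case in which \emph{the zero network is a global minimizer}. The same argument applies to the hinge loss.

\subsection{The conditional gradient step}

The algorithms of \cite{BLR06,Bac17} repeatedly maximize $|n^{-1}\sum_iy_i\phi(x_i;w,b)|$ over one neuron. In case (a) of Theorem~\ref{thm:cube}, the maximum is at least $n^{-\delta}$, because $n^{-1}\sum_iy_if(x_i)=1$. In case (b) it is at most $2n^{-1/2+\delta}$. So this step is also hard to approximate within $\mathrm{poly}(d)\,n^{1/2-\eps}$, for every $\eps>0$.

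\subsection{Kernel and $\cF_p$ interpolation}

For distinct covariates in $\mathcal C_d$, kernel interpolation attains the threshold. Use the features $\sqrt2\cos(\ip wx+b)$, with $b$ uniform in $[0,2\pi]$ and $w\sim\mathsf N(0,d\log(2n)I_d)$. The kernel matrix has unit diagonal and off-diagonal entries at most $(2n)^{-2}$. The interpolant $\hat f$ thus has RKHS norm at most $\sqrt2\|y\|_2$. By Taylor's formula with integral remainder, each feature has $\cF_1$ norm $O(1+\|w\|_2^2)$. Cauchy--Schwarz and \eqref{eq:lip} give
\begin{equation}\label{eq:kernel}
\|\hat f\|_{\cF_1}\le Cd^2\log(2n)\,\|y\|_2\le2Cd^2\log(2n)\,\sqrt n\;\OPT.
\end{equation}

Hardness also extends to $p$ close to $1$. Let $\mu$ be uniform on $\cV$, let $\OPT_p$ be the least $L^p(\mu)$ norm of an interpolating density, and put $Q=p/(p-1)$. By duality,
\[
\OPT_p=\sup_{\lambda\ne0}\frac{\ip\lambda y}{\|F_\lambda\|_{L^Q(\mu)}},\qquad F_\lambda:=\sum_i\lambda_i\phi(x_i;\,\cdot\,).
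\]
Take the data of Theorem~\ref{thm:cube} with $\delta<1/5$. Applying \eqref{eq:kernel} to the labels $\mathrm{sign}(\lambda_i)$ gives $\|\lambda\|_1\le n\|F_\lambda\|_\infty$. Shrink $\cV$ by the factor $1/(8n)$ towards a maximizer of $|F_\lambda|$. On the resulting set each feature differs from its value at the maximizer by at most $1/(2n)$, so $|F_\lambda|\ge\|F_\lambda\|_\infty/2$ there. It follows that
\[
\OPT\le\OPT_p\le2(8n)^{(d+1)/Q}\,\OPT.
\]
Thus the gap of Theorem~\ref{thm:cube} persists for $p\le1+n^{-2\delta}$, in contrast with the tractability of fixed $p>1$ established in \cite{CMM21}.

\section{Proof of Theorem \ref{thm:hard}: Hardness at every separation}\label{sec:proof}

Fix an even integer $k\ge40$, to be chosen large in terms of $\alpha$ and $\delta$. We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first constructs the random vector described in the introduction.

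\begin{lemma}\label{lem:G}
From $\Phi$ one can compute in polynomial time integers $m,q$ with $\nu\le m\le\mathrm{poly}(\nu)$ and $m^{k^2}\le q\le(2m)^{k^2}$, and a sampler for a random vector $G\in\Z_q^m$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, there are $w_*\in\{0,1\}^m$ with first coordinate $1$, and $\Sigma\subset\Z$ with $|\Sigma|\le m^{4k}$, such that always
\[
\ip{w_*}G\in\Sigma+[0,E]+q\Z,\qquad E:=q\,m^{3-k^2/2}.
\]
\item[(b)] If $\Phi$ is unsatisfiable, then $|\E\chi(G)|\le(2/m)^{k^2/2}$ for every nontrivial character $\chi$ of $\Z_q^m$.
\end{enumerate}
\end{lemma}

The second passes from characters to halfspaces. It is a standard discrepancy argument from communication complexity.

\begin{lemma}\label{lem:half}
Let $\mathbb G$ be $\Z_q^m$ or a torus. Let $(X,\zeta)\in\mathbb G\times[-1,1]$ satisfy $|\E[\zeta\chi(X)]|\le\eta$ for all nontrivial characters $\chi$. Let $U,U'$ be uniform on $\mathbb G$, independent of each other and of $(X,\zeta)$. If the measurable functions $\varphi,\psi:\mathbb G\to\R$ take at most $L$ values each, then
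\[
\Big|\E\big[\zeta\,\one\{\varphi(U)>\psi(X-U)\}\big]-\E[\zeta]\,\P\big(\varphi(U)>\psi(U')\big)\Big|\le\eta\lceil\log_2(2L)\rceil .
\]
\end{lemma}

The third supplies the link function. Set $M:=m^{k^2/4}$.

\begin{lemma}\label{lem:link}
Suppose $\Phi$ is satisfiable. Let $h_0\in[q/M,q/10]$ be an integer, let $h$ be uniform in $\{h_0,\dots,2h_0-1\}$, and put $I_j:=\Sigma+jh+[0,E]+q\Z$. With probability at least $1-15/m$, there is a finite sum $g(t)=\sum_la_l(t-b_l)_+$ with
\[
|b_l|\le3mq,\qquad\sum_l|a_l|\le48\,m^{12k+2}/h_0,
\]
that equals $1$ on $I_3\cap[0,2mq]$, equals $-1$ on $I_0\cap[0,2mq]$, and vanishes on $I_{-1}\cup I_1\cup I_2\cup I_4$.
\end{lemma}

Given $h$, define a random triple $(U,V,\omega)$ as follows. Draw independently $G$, a uniform sign $\omega$, and a uniform $U\in\Z_q^m$. Set
\begin{equation}\label{eq:shares}
V:=G+3h\,\one\{\omega=1\}\,e_1-U\pmod q,
\end{equation}
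and represent the entries of $U$ and $V$ in $\{0,\dots,q-1\}$. If $\Phi$ is satisfiable and the event of Lemma~\ref{lem:link} holds, then always
\begin{equation}\label{eq:yes}
g\big(\ip{w_*}{U+V}\big)=\omega,\qquad g\big(\ip{w_*}{U+V}\pm h\big)=0.
\end{equation}
If $\Phi$ is unsatisfiable, Lemma~\ref{lem:half} applies to the shifted vector in \eqref{eq:shares}, both with $\zeta=1$ and with $\zeta=\omega$. This is because $\omega$ is independent of $G$. Its error term is $(2/m)^{k^2/2}\lceil\log_2(2q^m)\rceil\le1/M$. So for every $h$, and every set $H=\{(u,v):\varphi(u)>\psi(v)\}$ or its complement,
\begin{equation}\label{eq:no}
\big|\E[\omega\one_H(U,V)]\big|\le\frac1M,\qquad
\Big|\P\big((U,V)\in H\big)-\frac{|H|}{q^{2m}}\Big|\le\frac1M .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By decreasing $\alpha$ and $\delta$ slightly, we may assume that $\alpha$ is rational.

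\medskip\noindent\textbf{Step 1. The data.}
Let $d=2m$ and $n=3M$. Choose an integer $h_0$ with $2dn^{-\alpha}\le h_0/q\le4dn^{-\alpha}$. For large $k$ it lies in the range of Lemma~\ref{lem:link}. Draw $h$ and put $\theta=h/q$, so that
\[
1/M\le2dn^{-\alpha}\le\theta\le8dn^{-\alpha}.
\]
Draw $M$ independent triples $(U_i,V_i,\omega_i)$ and let $z_i=(U_i,V_i)/q\in[0,1)^d$. Each gives three collinear points in the unit ball:
\[
x_{i,j}=\frac{z_i+j\theta e_1}{2d},\qquad y_{i,j}=\theta\,\omega_i\,\one\{j=0\},\qquad j\in\{-1,0,1\}.
\]
Points with the same index $i$ are at distance at least $\theta/(2d)\ge n^{-\alpha}$. For $i\ne i'$, the probability that $U_i/q$ and $U_{i'}/q$ are within $1/4$ in each of the coordinates $2,\dots,m$ is at most $(2/3)^{m-1}$. So with probability $1-o(1)$, all points with different indices are at distance at least $1/(8d)\ge n^{-\alpha}$.

\medskip\noindent\textbf{Step 2. Satisfiable formulas.}
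By \eqref{eq:yes}, the data are interpolated by
\[
f(x)=\theta\,g\big(2dq\,\ip{(w_*,w_*)}x\big).
\]
Each neuron in this expression has cost at most $2d^{3/2}q$. Since $\theta q\le2h_0$, the total cost is at most $192\,d^{3/2}m^{12k+2}\le m^{13k}\le n^{52/k}$.

\medskip\noindent\textbf{Step 3. Unsatisfiable formulas.}
We use the dual certificate
\[
T(f):=\sum_{i\le M}\omega_i\big(2f(x_{i,0})-f(x_{i,1})-f(x_{i,-1})\big).
\]
It equals $2\theta M$ on an interpolant, and $\sum_{i,j}|y_{i,j}|=\theta M$. Hence $T(f)\ge\theta M$ for every $f$ as in (b).

To bound $T$ on a neuron $\phi(\,\cdot\,;w,b)$, write $\tilde w=w/(2d)$ and use the identity
\[
(t+a)_++(t-a)_+-2t_+=\int_0^{|a|}\one\{|t|\le u\}\,\de u
\]
with $t=\ip{\tilde w}{z_i}-b$ and $a=\theta\tilde w_1$. This yields
\begin{equation}\label{eq:slab}
|T(\phi(\,\cdot\,;w,b))|\le\frac\theta{2d}\,\sup_S\Big|\sum_{i\le M}\omega_i\one_S(z_i)\Big|,
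\end{equation}
where $S$ ranges over the slabs $\{z:|\ip{\tilde w}z-b|\le u\}$ with $\tilde w_1\ne0$ and $u\le\theta|\tilde w_1|$.

Such a slab meets each line parallel to $e_1$ in an interval of length at most $2\theta$. It therefore contains a fraction at most $2\theta+1/q\le3\theta$ of the grid $\{0,1/q,\dots,1-1/q\}^d$. Its complement is a disjoint union of two halfspaces, so \eqref{eq:no} gives
\[
\P(z_1\in S)\le5\theta,\qquad|\E[\omega_1\one_S(z_1)]|\le2/M.
\]
The sets $S\times\{1\}$ and $S\times\{-1\}$ form a class of VC dimension $O(d)$. By Lemma~\ref{lem:vc} and $\theta M\ge1$, with probability at least $0.99$ the supremum in \eqref{eq:slab} is at most $Cd\sqrt{\theta M}\log M$. On this event, every $f$ as in (b) satisfies
\[
\|f\|_{\cF_1}\ge\frac{\theta M}{C\theta\sqrt{\theta M}\log M}\ge\frac{n^{(1+\alpha)/2}}{C'\sqrt d\,\log n}.
\]
Since $d=2m\le2n^{4/k^2}$, taking $k$ large completes the proof.
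\end{proof}

\appendix

\section{Verifying the pseudorandomness and decoding properties}\label{app:lemmas}

\subsection{The random vector: Proof of Lemma \ref{lem:G}}

Put $r=2k^2$. Let $\cP_j$ be the space of real polynomials in $\xi$ of degree at most $j$, modulo the relations $\xi_i^2=\xi_i$. Its basis consists of the monomials $\xi^S$ with $|S|\le j$, and we list the constant first. Let $m=\dim\cP_{4r}$. We identify both the elements of $\cP_{4r}$ and the linear functionals on it with vectors in $\R^m$. A \emph{constraint} is a polynomial $c=\xi_{i_1}+\xi_{i_2}+\xi_{i_3}-1$ coming from $\Phi$.

\begin{lemma}\label{lem:rank}
Let $\Phi$ be unsatisfiable. Let $\Lambda\ne0$ be a functional on $\cP_{4r}$ such that $\Lambda(cf)=0$ for all constraints $c$ and all $f\in\cP_{4r-1}$. Then the bilinear form $(f,g)\mapsto\Lambda(fg)$ on $\cP_{2r}$ has rank at least $r$.
\end{lemma}

\begin{proof}
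Let $S$ be a smallest set with $\Lambda(\xi^S)\ne0$. Let $T,T'\subseteq S$ have size $\lfloor|S|/2\rfloor$. Then $\Lambda(\xi^T\xi^{S\setminus T'})$ is nonzero exactly when $T=T'$. So the rank is at least $\binom{|S|}{\lfloor|S|/2\rfloor}\ge|S|$, and we may assume $|S|<r$.

Let $\varrho_j$ be the rank of the form on $\cP_j$. Then $1\le\varrho_r\le\dots\le\varrho_{2r}$. Suppose $\varrho_{2r}<r$. Then $\varrho_j=\varrho_{j+1}$ for some $r\le j<2r$. Let $W\ne0$ be the quotient of $\cP_{j+1}$ by the radical of the form. The form is nondegenerate on $W$. The image of $\cP_j$ has dimension at least $\varrho_j=\dim W$, so it is all of $W$.

For $f\in\cP_j$ define $A_i[f]=[\xi_if]$. This is well defined: if $[f]=0$, then $\Lambda(\xi_if\cdot g)=\Lambda(f\cdot\xi_ig)=0$ for all $g\in\cP_j$, and so $[\xi_if]=0$. Each $A_i$ is self-adjoint for the form. Hence, for $f,g\in\cP_j$,
\[
\ip{A_iA_l[f]}{[g]}=\Lambda(\xi_i\xi_lfg),\qquad\ip{c(A)[f]}{[g]}=\Lambda(cfg)=0.
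\]
Thus the $A_i$ are commuting idempotents that satisfy all the constraints. They have a common eigenvector, whose eigenvalues form a satisfying assignment. This is a contradiction.
\end{proof}

\noindent\textbf{Step 1. Construction.}
Choose $k^2$ distinct primes $p_{ab}\in[m,2m]$, indexed by $a,b\le k$. Put
\[
q=\prod_{a,b}p_{ab},\qquad K=m^{k^2/2}/r,\qquad B=\lceil qm/K\rceil.
\]
Draw the following polynomials, with all coefficients independent:
\begin{itemize}
\item $u_1,\dots,u_k,v_1,\dots,v_k\in\cP_{2r}$, with coefficients uniform in $\{0,\dots,m-1\}$;
\item $f_c\in\cP_{4r-1}$ for each constraint $c$, with coefficients uniform in $\{0,\dots,q-1\}$;
\item $N\in\cP_{4r}$, each coefficient being a sum of $r$ independent uniform elements of $\{0,\dots,B-1\}$.
\end{itemize}
Let $G$ be the coefficient vector, modulo $q$, of
\begin{equation}\label{eq:G}
\sum_{a,b\le k}\frac q{p_{ab}}\,u_av_b\ +\ \sum_cf_c\,c\ +\ N.
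\end{equation}

\noindent\textbf{Step 2. Satisfiable formulas.}
Let $\xi_*$ satisfy $\Phi$, and let $w_*=(\xi_*^S)_S$ be the functional of evaluation at $\xi_*$. At $\xi_*$, the first sum in \eqref{eq:G} is determined by the $2k$ integers $u_a(\xi_*),v_b(\xi_*)\in[0,m^2)$. It therefore lies in a set $\Sigma$ of size at most $m^{4k}$. The second sum vanishes. Finally,
\[
0\le N(\xi_*)\le mrB\le2r^2q\,m^{2-k^2/2}\le E.
\]

\noindent\textbf{Step 3. Unsatisfiable formulas.}
Write a nontrivial character as $\chi(G)=\exp(2\pi i\Lambda(G)/q)$, where $\Lambda\in\Z^m\setminus\{0\}$ and $\|\Lambda\|_\infty\le q/2$. Its expectation is a product of three factors of modulus at most $1$, one for each term in \eqref{eq:G}. It suffices to bound one of them.

Suppose first that $|\Lambda_S|>K$ for some $S$. A uniform element $Y$ of $\{0,\dots,B-1\}$ satisfies
\[
|\E\exp(2\pi i\Lambda_SY/q)|\le\frac q{2B|\Lambda_S|}\le\frac1m.
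\]
So the third factor is at most $m^{-r}$.

Suppose next that $\|\Lambda\|_\infty\le K$, and that $\Lambda(c\,\xi^S)\ne0$ for some constraint $c$ and some $|S|\le4r-1$. This integer has modulus at most $4K<q$, so it is nonzero modulo $q$. Then the second factor is zero.

In the remaining case Lemma~\ref{lem:rank} applies. The integer matrix $(\Lambda(\xi^S\xi^T))_{|S|,|T|\le2r}$ has an $r\times r$ submatrix $A$ with
\[
0<|\det A|\le(rK)^r=m^{rk^2/2}.
\]
Let $\ell_{ab}$ be the corank of $A$ modulo $p_{ab}$. By the Smith normal form, $\prod_{a,b}p_{ab}^{\ell_{ab}}$ divides $\det A$. Hence $\sum_{a,b}\ell_{ab}\le rk^2/2$, and some pair $(a,b)$ has $\ell_{ab}\le r/2$. For this pair, $A$ has an $(r/2)\times(r/2)$ submatrix $A'$ that is invertible modulo $p:=p_{ab}$.

Let $u',v'$ be the corresponding coefficients of $u_a,v_b$, and condition on all other coefficients. The first factor becomes
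\[
m^{-r}\sum_{u',v'}\varphi(u')\,\psi(v')\exp\big(2\pi i\,\ip{u'}{A'v'}/p\big),\qquad|\varphi|=|\psi|=1.
\]
The exponentials form a submatrix of the Fourier matrix of $\Z_p^{r/2}$, which has operator norm $p^{r/4}$. The displayed quantity thus has modulus at most
\[
m^{-r}\,m^{r/2}\,p^{r/4}\le(2/m)^{r/4}=(2/m)^{k^2/2}.
\]
This proves (b).\qed

\subsection{From characters to halfspaces: Proof of Lemma \ref{lem:half}}

For $A,B\subseteq\mathbb G$, write $|A|,|B|$ for their normalized measures. We have
\[
\E[\zeta\one_A(U)\one_B(X-U)]=\E[\zeta\,(\one_A*\one_B)(X)]=\sum_\chi\hat\one_A(\chi)\hat\one_B(\chi)\,\E[\zeta\chi(X)].
\]
By Cauchy--Schwarz and Parseval, this is within $\eta\sqrt{|A||B|}$ of $\E[\zeta]\,|A||B|$.

Replace the values of $\varphi$ and $\psi$ by their ranks in the union of the two ranges, written with $\lceil\log_2(2L)\rceil$ bits. Split the event $\{\varphi>\psi\}$ according to the first bit at which the ranks differ, and according to the common prefix before that bit. Each part is a rectangle $A\times B$. For a fixed bit position, the sets $A$ are disjoint and so are the sets $B$. That position therefore contributes an error of at most $\eta\sum\sqrt{|A||B|}\le\eta$.\qed

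\subsection{The link function: Proof of Lemma \ref{lem:link}}

Let $D=h_0m^{-8k-1}$. Since $h_0\ge qm^{-k^2/4}$ and $k\ge40$, we have $D\ge1$ and $E\le D/2$. The number of residues modulo $q$ within distance $D$ of $\Sigma-\Sigma$ is at most $3D|\Sigma|^2\le3h_0/m$. For $1\le j\le5$, the map $h\mapsto jh\bmod q$ is injective on the range of $h$. So with probability at least $1-15/m$, none of $h,2h,\dots,5h$ is such a residue. On this event the sets $I_{-1},\dots,I_4$ are at mutual distance at least $D/2$.

Take $g=g_3-g_0$, where
\[
g_j(t)=\Big(1-\frac2D\,\mathrm{dist}\big(t,I_j\cap[0,2mq]\big)\Big)_+.
\]
This function has the required values. The set $I_j\cap[0,2mq]$ is a union of at most $3m|\Sigma|$ intervals. Each contributes at most $8/D$ to the total variation of $g_j'$. As $g$ is piecewise linear with support in $[-3mq,3mq]$, it has the stated form, with $\sum_l|a_l|\le48m|\Sigma|/D\le48m^{12k+2}/h_0$.\qed

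\section{The matching algorithm: Proof of Theorem \ref{thm:alg}}

Fix an odd integer $s\ge\max\{3,3/\delta\}$. In this section, constants $C$ depend only on $s$.

\medskip\noindent\textbf{Step 1. Projection.}
Let $\Gamma\in\R^{s\times d}$ have independent standard Gaussian entries. With probability at least $3/4$ we have $\|\Gamma\|_F\le2\sqrt{sd}$. Every unit vector $v$ satisfies $\P(\|\Gamma v\|_2\le t)\le t^s$. Take $t=(2n)^{-2/s}$ and apply a union bound over pairs of data points. With probability at least $1/2$, the matrix $\Pi=\Gamma/(2\sqrt{sd})$ then satisfies
\[
\|\Pi\|_{\rm op}\le1,\qquad\|\Pi(x_i-x_j)\|_2\ge\|x_i-x_j\|_2/K,\qquad K:=2\sqrt{sd}\,(2n)^{2/s}.
\]
The projected data are $(\Delta/K)$-separated, and their value of $\Lip$ is larger by a factor at most $K$. Composition with $\Pi$ does not increase the $\cF_1$ norm. Since $K^{3/2}\le Cd^{3/4}n^\delta$, it suffices to prove that $\OPT\le C\rho(n,\Delta)$ for $\Delta$-separated data in dimension $s$ with $\Lip=1$.

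\medskip\noindent\textbf{Step 2. Decomposition into $O(n)$ bumps.}
Write $y(c)$ for the label of a data point $c$, and let $J=\lceil\log_2(1/\Delta)\rceil+2$. Choose nested sets $N_{-2}\subseteq\dots\subseteq N_J$, where $N_j$ is a maximal $2^{-j}$-separated subset of the data. Then $N_{-2}$ is a single point and $N_J$ contains all the points. Set $N_j=N_{-2}$ for $j<-2$.

Fix a smooth $\psi:\R^s\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Order each $N_j$ arbitrarily, and for $c\in N_j$ put
\[
\pi_{j,c}(x)=\psi(2^j(x-c))\prod_{c'\in N_j,\ c'<c}\big(1-\psi(2^j(x-c'))\big).
\]
By maximality of $N_j$, we have $\sum_c\pi_{j,c}=1$ at every data point. The bumps at a given level overlap at most $C$ times. Hence the derivatives of $\pi_{j,c}$ of order $a\le s+1$ are bounded by $C2^{ja}$.

Let $f_j=\sum_{c\in N_j}y(c)\pi_{j,c}$. On the data, $f_{-2}$ is a constant of modulus at most $2$, $f_J$ equals $y$, and $f_{j+1}-f_j$ equals
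\[
g_j:=\sum_{c\in N_j,\ c'\in N_{j+1}}\big(y(c')-y(c)\big)\,\pi_{j,c}\,\pi_{j+1,c'}.
\]
Let $n_j$ be the number of nonzero terms in this sum. Each has $2^{-j-1}\le\|c-c'\|_2\le3\cdot2^{-j}$. So $c$ and $c'$ cannot both belong to $N_{j-2}$, and one of them lies in $N_{j+1}\setminus N_{j-2}$. A given point lies in this set for at most three values of $j$, and has at most $C$ partners for each. Therefore $\sum_jn_j\le Cn$.

The support of $g_j$ lies in the ball of radius $9$ and has volume at most $Cn_j2^{-js}$. Since $|y(c')-y(c)|\le3\cdot2^{-j}$ in each nonzero term, the derivatives of $g_j$ of order $a\le s+1$ are bounded by $C2^{j(a-1)}$.

\medskip\noindent\textbf{Step 3. Summing the norms.}
The last two bounds give
\[
\|\nabla^{s+1}g_j\|_{L^1}\le Cn_j,\qquad\|\nabla^{(s+3)/2}g_j\|_{L^2}^2\le Cn_j2^j.
\]
By Lemma~\ref{lem:radon},
\[
\OPT\le2+C\sum_{j=-2}^{J-1}\min\big\{n_j,\sqrt{n_j2^j}\big\}\le C\min\big\{n,\sqrt{n/\Delta}\big\}.
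\]

\noindent\textbf{Step 4. Finding the network.}
Rounding $\Pi$ to inverse polynomial precision affects only the constants. In dimension $s$ we have $\cV\subseteq[-1,1]^{s+1}\subseteq\sqrt s\,\cV$. The $n$ hyperplanes $\ip w{\Pi x_i}=b$ cut this cube into polytopes with $O(n^{s+1})$ vertices in total. On each polytope, the vector $(\phi(\Pi x_i;w,b))_{i\le n}$ is linear in $(w,b)$. It is thus a convex combination of its values at the vertices. Minimizing the $\ell_1$ norm of interpolating coefficients over these vertices is a linear program of polynomial size. It yields a network whose cost is at most $\sqrt s$ times the optimum for the projected data.\qed

\section{Hardness of learning: Proofs of Theorems \ref{thm:cube} and \ref{thm:lattice}}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Use the distribution \eqref{eq:shares} with $h_0=\lfloor q/10\rfloor$. Set $n=M$ and $y=\omega$. Let $x\in\mathcal C_d$ encode the binary digits of $U$ and $V$, padded with constant bits so that $d$ is a square. Then $d\le m^2$. Since $U$ is uniform, $n$ sampled covariates are distinct except with probability $n^2q^{-m}$.

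Suppose $\Phi$ is satisfiable. The integer $\ip{w_*}{U+V}$ is an affine function of $x$, whose gradient norm and constant term are at most $qd$. By \eqref{eq:yes}, composing it with $g$ gives a ridge network that computes $y$. Its cost is at most $Cqd\,m^{12k+2}/h_0\le m^{13k}=n^{52/k}$.

Suppose $\Phi$ is unsatisfiable. A halfspace in $x$ has the form $\{\varphi(U)>\psi(V)\}$, so \eqref{eq:no} gives the population bound. Lemma~\ref{lem:vc} then bounds the empirical correlations by $C\sqrt{d\log n/n}$. Taking $k$ large proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Compute an LLL-reduced basis $B$. A shortest vector $Bw_*$ then satisfies $\|w_*\|_\infty<2^J$, for some explicit $J=O(m)$ (see, e.g., \cite{Reg04}). Choose $a\in\{0,1\}^m$ uniformly, once and for all. To sample, draw a uniform sign $y$ and $v\sim\mathsf N(0,\varsigma^2I)$, and set
\[
z=B^{\mathsf T}v+\frac{1-y}4\,a,\qquad X=\big(2^jz_i\bmod1\big)_{i\le m,\ 0\le j<J}.
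\]
Draw $U$ uniformly from $[0,1)^{mJ}$ and let $V=X-U\bmod1$. Let $x$ encode the first $\lceil\log_2(32mJ)\rceil$ binary digits of each coordinate of $U$ and $V$, padded as above. Each of these coordinates is uniform. So polynomial precision suffices to sample $(x,y)$ within total variation distance $2^{-m-1}$. We analyze the exact distribution.

For $\Lambda\in\Z^{mJ}$ put $w_i=\sum_j2^j\Lambda_{ij}$. Then
\[
\E\big[y\,e^{2\pi i\ip\Lambda X}\big]=\one\{\ip aw\text{ is odd}\}\,e^{-2\pi^2\varsigma^2\|Bw\|_2^2}.
\]
If $\ip aw$ is odd then $w\ne0$. So when $\lambda_1>\gamma$, all these coefficients are at most $\eta=e^{-2\pi^2\varsigma^2\gamma^2}$. Lemma~\ref{lem:half}, with $L\le2^{d/2}$, bounds every halfspace correlation by $d\eta$. Integrating as in \eqref{eq:corr} gives (b).

Now suppose $\lambda_1\le1$. A shortest vector is primitive, so $\ip a{w_*}$ is odd with probability $1/2$. Assume this, and let $\Lambda\in\{0,\pm1\}^{mJ}$ hold the signed binary digits of $w_*$. Then
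\[
\ip\Lambda{U+V}\equiv\ip{Bw_*}v+\frac{1-y}4\pmod1.
\]
Truncating $U$ and $V$ changes the left side by at most $1/16$. It produces an affine function $t(x)$ whose values, gradient norm and constant term are all bounded by $d$. Except with probability $2e^{-1/(512\varsigma^2)}$, we have $|\ip{Bw_*}v|\le1/16$, and then $t(x)$ is within $1/8$ of $(1-y)/4+\Z$.

Let $g$ be the $1$-periodic function that equals $1$ on $[-1/8,1/8]$, equals $-1$ on $[3/8,5/8]$, and is linear in between. On the above event, $g(t(x))=y$. On $[-d,d]$ the function $g$ has $O(d)$ kinks and bounded slope, so the cost is $O(d^2)$.
\end{proof}

\section{Useful technical facts}

The first fact is the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Section 5.1]{BBL05}.

\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a class of sets of VC dimension at most $D\ge1$, and let $Z_1,\dots,Z_n$ be i.i.d., with $n\ge2$. For an absolute constant $C$, with probability at least $0.99$, all $A\in\mathcal A$ satisfy
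\[
\Big|\sum_{i\le n}\one_A(Z_i)-n\P(Z_1\in A)\Big|\le C\Big(\sqrt{n\P(Z_1\in A)\,D\log n}+D\log n\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:radon}
Let $s\ge3$ be odd, and let $g:\R^s\to\R$ be smooth and supported in the ball of radius $9$. Then
\[
\|g\|_{\cF_1}\le C_s\min\big\{\|\nabla^{s+1}g\|_{L^1},\ \|\nabla^{(s+3)/2}g\|_{L^2}\big\}.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$, let $Rg(u,b)$ be the integral of $g$ over the hyperplane $\ip ux=b$. In odd dimension, the inversion formula \cite{Hel99} reads $g(x)=c_s\int\partial_b^{s-1}Rg(u,\ip ux)\,\de u$. Integrating by parts twice,
\[
g(x)=c_s\iint\partial_b^{s+1}Rg(u,b)\,(\ip ux-b)_+\,\de b\,\de u.
\]
Only $|b|\le9$ contributes, so $\|g\|_{\cF_1}\le C_s\|\partial_b^{s+1}Rg\|_{L^1}$.

Differentiating $Rg$ in $b$ amounts to differentiating $g$ in the direction $u$. This gives the first bound. For the second, use Cauchy--Schwarz, the Fourier slice theorem and polar coordinates:
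\[
\|\partial_b^{s+1}Rg\|_{L^1}^2\le C_s\|\partial_b^{s+1}Rg\|_{L^2}^2=C_s'\int\|\zeta\|_2^{s+3}|\hat g(\zeta)|^2\,\de\zeta=C_s''\,\|\nabla^{(s+3)/2}g\|_{L^2}^2.\qedhere
\]
\end{proof}

\end{document}
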